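# Graph Dirichlet Energy on Quantile Loops Identifies Post-Nonlinear Location–Scale Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GDECI criterion of Daniušis infers a causal direction from ranks alone, fits no model and runs in $O(n\log n)$ time. Its guarantees require either a non-injective mechanism with small noise or an assumed ordering of the regression errors. We keep its signal and its energy but change the graph, and obtain a criterion for the whole post-nonlinear location–scale class $Y=h(f(X)+g(X)N)$, with $h,f,g$ and the noise law unknown. Edges join the endpoints of short loops of conditional quantile maps. The population energy vanishes exactly when the model holds on each band between quantiles that do not depend on $X$. Whenever only one direction has this form, the rule finds it with error probability exponentially small in $n$, at any noise level and without differentiability or moment conditions. The result extends to causal orders. We determine all ties for bounded monotone mechanisms, a class on which GDECI can be inconsistent, and show that ties are nowhere dense for full-support mechanisms. For smooth positive densities, no group law of the quantile maps defines a larger class.

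## 1 Introduction

Observational data can orient a dependent pair $(X,Y)$ only if the mechanism is restricted. The standard restrictions are additive noise [1, 2], post-nonlinear additive noise [3] and location–scale noise [4, 5]. All are cases of

$$Y=h\big(f(X)+g(X)N\big),\qquad N\text{ independent of }X,\quad g>0, \tag{1}$$

with $h$ strictly monotone. This is the class obtained from location–scale models when the scale on which the effect was measured is unknown.

Existing methods usually estimate the functions in (1) and examine the residuals. For unknown $h$ their guarantees are limited. Keropyan, Strieder and Drton [6] prove consistency of a rank-based method when $g$ is constant and $f$ is linear in known features. Velocity [7] and quantile-partial-effect [8] methods avoid residuals but estimate derivatives of the distribution, and the basis test of [8] does not directly cover an unknown $h$. In econometrics, smoothing methods give specification tests for constant $g$ [9] or parametric $h$ [10], and estimators of $h$ when (1) is known to hold [11].

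Daniušis [12] asked whether graph Dirichlet energy can reveal the direction without any fitting. His criterion, GDECI, measures the energy of the ranks of one variable on a similarity graph of the other. For bounded monotone location–scale mechanisms, he proves it correct at small bandwidth provided that the causal regression error is not the larger one. General identifiability is left open.

In this paper, we answer the question for the class (1). We know of no published criterion, with or without fitting, that was proved consistent over this class. The main contributions are:

- **A fitting-free criterion that is exact.** We construct a sparse graph whose rank energy characterizes (1), band by band, and a second one that characterizes constant $g$ (Theorem 1). Both give exponentially consistent rules for directions and causal orders (Theorem 2).
- **The reverse direction.** We determine all ties in the bounded class of [12] (Theorem 3), and prove that ties are non-generic under full support (Theorem 4).
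- **Maximality.** For smooth positive densities, group laws of quantile maps detect only independence, additive noise and location–scale noise (Theorem 5).

Section 2 defines the criterion, Section 3 states the results and Section 4 treats computation. Section 5 compares the criterion with GDECI, and Sections 6 and 7 discuss limitations and conclude. The longer proofs are in Appendices A–E.

## 2 Method

Let $(X_i,Y_i)_{i\le n}$ be i.i.d., with $X_i\in\mathbb R^d$ and $Y_i\in\mathbb R$. The bivariate problem has $d=1$.

**Blocks.** Sort the observations by $X$. For $d>1$ use the Z-order, which interleaves the first $\lceil\log_2(n+1)\rceil$ binary digits of the normalized coordinate ranks. Cut the list into $m=\lfloor n/k\rfloor$ blocks of size $k=\lfloor\sqrt n\rfloor$ and discard the remainder.

Let $\widehat F_B$ be the empirical distribution function of the responses in block $B$. The *transfer* from $B'$ to $B$ is $\widehat F_B\circ\widehat F_{B'}^{-1}$. Given the level $j/k$, it takes the $j$th smallest response in $B'$ and returns its relative rank in $B$.

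**Loops.** Write $[a,b]=aba^{-1}b^{-1}$. We use two words, of lengths $L=4$ and $L=20$:

$$\omega_{\rm add}=[a_1,a_2],\qquad \omega_{\rm ls}=\big[\,[a_1,a_2],\ a_5[a_3,a_4]a_5^{-1}\big].$$

The first is trivial on translations of the line. The second is trivial on affine maps, whose commutators are translations.

**Graph.** Fix one of these words, $\omega$, and make $n$ independent draws as follows.

1. Choose, independently and uniformly, a block $B_0$, a level $w_0\in\{1/k,\dots,1\}$, and an ordered pair of blocks for each letter. A letter acts by the transfer of its pair, and its inverse by the transfer of the reversed pair.
2. Apply $\omega$ from right to left, obtaining levels $w_0,\dots,w_L$. Put $\chi=\min_l w_l(1-w_l)$. If a level equals $0$ or $1$, stop and put $\chi=0$.
3. If $\chi>0$, join the observations of $B_0$ at levels $w_0$ and $w_L$ by an edge of weight $\chi$.

Let $\mathcal L$ be the unnormalized Laplacian and $v_i=\operatorname{rank}(Y_i)/(n+1)$. With $0/0=0$, the score is

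$$\Delta_n^\omega(X\to Y)=\frac{v^\top\mathcal Lv}{2\sum_{\rm edges}\chi}=\frac{\sum_{{\rm edges}\ ij}\chi\,(v_i-v_j)^2}{2\sum_{\rm edges}\chi}.$$

The rule returns the direction of lower score.

**Invariance.** The score uses only ranks, so strictly increasing transformations do not change it. Its population limit is also invariant under decreasing ones: reflecting $X$ relabels the conditional laws, and reflecting $Y$ replaces each level $w$ by $1-w$.

## 3 Theoretical analysis

Let $F_x$ and $q_x$ be the distribution and quantile functions of $Y$ given $X=x$, and let $I_x=q_x((0,1))$. Call $(X,Y)$ *regular* if:

- **(R1)** $X$ has continuous marginals and takes values in a connected open set $\mathcal X$, all of whose nonempty open subsets have positive probability;
- **(R2)** $q_x(w)$ is continuous on $\mathcal X\times(0,1)$ and strictly increasing in $w$;
- **(R3)** the set $\{x:y\in I_x\}$ is connected for each $y$.

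By Scheffé's lemma, a positive continuous density whose marginal integrals are finite and continuous gives a regular pair. Bounded noise is also allowed.

The population transfer $T_{xx'}=F_x\circ q_{x'}$ is defined on the interval where its value lies in $(0,1)$. Its inverse is $T_{x'x}$. Run the loop with a uniform starting level $W_0$ and with independent copies of $X$ in place of the blocks. If $X'$ replaces $B_0$ and $H$ is the distribution function of $Y$, put

$$Q^\omega(X\to Y)=\frac{\mathbb E\big[\chi\,\{H(q_{X'}(W_0))-H(q_{X'}(W_L))\}^2\big]}{2\,\mathbb E\chi}.$$

**Proposition 1 (Population form).** *For every regular pair and $\varepsilon>0$ there are $C,c>0$ such that, for all $n$,*

$$P\big(|\Delta_n^\omega(X\to Y)-Q^\omega(X\to Y)|>\varepsilon\big)\le Ce^{-cn}.$$

A *chart* is a continuous strictly increasing function on an open interval. A level $w$ is a *pivot* if $q_x(w)$ does not depend on $x$. Pivots form a closed subset of $(0,1)$, and the components of its complement are the *bands*.

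We say that $X\to Y$ belongs to $\mathcal M_{\rm ls}$ if, for each band $S$, there are charts $\psi$ on $S$ and $\varphi$ on $J_S=\bigcup_xq_x(S)$, and functions $f$ and $g>0$, with

$$\varphi(q_x(w))=f(x)+g(x)\psi(w),\qquad x\in\mathcal X,\ w\in S. \tag{2}$$

The class $\mathcal M_{\rm add}$ requires $g\equiv1$. We write $\mathcal M_\omega$ for the class matching $\omega$.

A pivot exists only if some nontrivial event $\{Y\le y\}$ is independent of $X$. Otherwise there is one band, and (2) is exactly (1) with $h=\varphi^{-1}$ and noise quantile function $\psi$. Allowing bands places multiplicative noise $Y=g(X)N$ in $\mathcal M_{\rm add}$.

**Theorem 1 (Zero energy).** *For a regular pair and either word $\omega$, the following are equivalent:*

1. *$Q^\omega(X\to Y)=0$;*
2. *the loop closes, meaning that $\omega(w)=w$ for all transfers and all $w$ at which the composition is defined;*
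3. *$X\to Y$ belongs to $\mathcal M_\omega$.*

**Theorem 2 (Causal direction and order).**

*(i) Let $(X,Y)$ and $(Y,X)$ be regular. If $X\to Y$ belongs to $\mathcal M_\omega$ and $Y\to X$ does not, the rule errs with probability at most $Ce^{-cn}$, for some $C,c>0$.*

*(ii) Let $(X^1,\dots,X^d)$ have a positive continuous density whose marginal integrals are all finite and continuous. Suppose it is Markov to a directed acyclic graph, with $X^{{\rm pa}(j)}\to X^j$ in $\mathcal M_\omega$ for every non-root $j$. Write ${\rm nd}(i)$ for the non-descendants of $i$. Assume that for every edge $j\to i$ and every set $Z$ with*

$${\rm pa}(i)\setminus\{j\}\subseteq Z\subseteq{\rm nd}(i)\setminus\{j\}$$

*there is $z$ such that, given $X^Z=z$, the direction $X^i\to X^j$ is not in $\mathcal M_\omega$.*

*Starting from $A=\{1,\dots,d\}$, repeatedly remove a node $j$ minimizing $\Delta_n^\omega(X^{A\setminus j}\to X^j)$. With probability at least $1-Ce^{-cn}$, the reversed order of removal is a causal order.*

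The hypothesis in (i) says precisely that the direction is identifiable within $\mathcal M_\omega$. The one in (ii) is the analogue of the restricted-model condition of Peters et al. [2]. The next two results verify the hypothesis in (i).

**Theorem 3 (Bounded location–scale mechanisms).** *Let $Y=f(X)+g(X)N$, where $X$ and $N$ are independent, with continuous strictly positive densities on $[-1,1]$ and $[-\eta,\eta]$. Let $f$ and $g>0$ be continuous, with $f\pm\eta g$ strictly increasing. Then both directions are regular, and:*

*(i) $Y\to X$ never belongs to $\mathcal M_{\rm add}$;*

*(ii) $Y\to X$ belongs to $\mathcal M_{\rm ls}$ if and only if the joint density has the form $a(x)b(y)$ on the interior of its support. For a $C^1$ noise density, this forces that density to be constant or strictly monotone.*

This class contains that of [12, Proposition 2]. Within it, $\omega_{\rm add}$ orients every additive mechanism, and $\omega_{\rm ls}$ orients every mechanism with symmetric non-uniform $C^1$ noise. No ordering of regression errors is needed.

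**Theorem 4 (Generic causes).** *Let $\pi(y\mid x)$ be a bounded, continuous, positive transition density on $\mathbb R^2$ that depends on $x$. Among almost everywhere positive cause densities, those for which $Y\to X$ is not in $\mathcal M_{\rm ls}$ form an open dense set in $L^1$.*

One might hope that longer words describe larger classes. Let $\mathbb F$ be a free group of finite rank, with derived subgroups $\mathbb F'$ and $\mathbb F''$. A word is a *law* of a group if every substitution of group elements makes it trivial.

**Theorem 5 (Maximality).** *Assume (R1), and let $F_x(y)$ be $C^\infty$ on $\mathcal X\times\mathbb R$ with $\partial_yF_x>0$. Let $G$ be the group generated by the transfers. The set of laws of $G$ in $\mathbb F$ is:*

- *$\mathbb F$, if $X$ and $Y$ are independent;*
- *$\mathbb F'$, if they are dependent and $X\to Y$ is in $\mathcal M_{\rm add}$;*
- *$\mathbb F''$, if $X\to Y$ is in $\mathcal M_{\rm ls}\setminus\mathcal M_{\rm add}$;*
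- *$\{1\}$ otherwise.*

**Relation to closure conditions.** Characterizing additivity by a closing figure goes back to web geometry and conjoint measurement [13, 14]. Levine [15, 16] used a group of compositions to decide when curves can be made parallel, or of the same shape, by rescaling. The full-support case of (2)⇔(3) in Theorem 1 should be regarded as a version of his results. Group structure in counterfactual maps also appears in [7, 17]. Our argument uses one fixed word and handles partially defined maps, which bounded noise requires. The rank statistic, its consistency and the analysis of the reverse direction are, to our knowledge, new. Lemma 1 adapts Hölder's counting argument, and Theorem 5 combines an induction of Abért [18] with Lie's classification [19].

## 4 Efficient computation

**Proposition 2 (Efficient computation).** *Each score can be computed in $O(dn\log n)$ time and $O(dn)$ memory. The causal order in Theorem 2 costs $O(d^3n\log n)$.*

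*Proof.* Ranking, forming and sorting the Z-order keys, and sorting within blocks take $O(dn\log n)$ time. A transfer is one array lookup and one binary search, and there are at most $20n$ transfers. Both sums are accumulated as the edges are drawn. The ordering procedure evaluates $O(d^2)$ scores. ∎

## 5 An exact comparison with GDECI

The similarity graph does not have these guarantees. Let $Y=X+N$, with $X$ uniform on $[-1,1]$, $N$ uniform on $[-\eta,\eta]$ and $\eta\le\frac12$. Let $U,V$ be the probability integral transforms of $X,Y$, and put $r(u)=\mathbb E(V\mid U=u)$ and $s(v)=\mathbb E(U\mid V=v)$.

By [12, Proposition 1], the population GDECI scores tend to $E_r=\mathbb E\operatorname{Var}(V\mid U)$ and $E_s=\mathbb E\operatorname{Var}(U\mid V)$ as the bandwidth decreases. Orthogonality gives

$$\mathbb E(V-U)^2=E_r+\|r-{\rm id}\|_2^2=E_s+\|s-{\rm id}\|_2^2 .$$

Rescale so that $Y=U+N$ with $N$ uniform on $[0,\eta]$. Both norms receive equal contributions from the two ends of the range and none from the middle.

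For $u<\eta$ we have $r(u)-u=(\eta-u)^3/(6\eta^2)$, so $\|r-{\rm id}\|_2^2=\eta^3/126$. For $y<\eta$, the density of $Y$ is $y/\eta$, while $V=y^2/(2\eta)$ and $\mathbb E(U\mid Y=y)=y/2$. Hence $\|s-{\rm id}\|_2^2=\eta^3/120$, and

$$E_s-E_r=-\frac{\eta^3}{2520}<0 .$$

At every sufficiently small bandwidth, GDECI therefore converges to the wrong direction. The rule based on $\omega_{\rm add}$ converges to the right one, by Theorems 2 and 3.

## 6 Limitations

The constants $C,c$ depend on the distribution, and we give no uniform sample size. We report no experiments. Long loops accumulate sampling error and receive little weight when the conditional laws barely overlap, so $\omega_{\rm ls}$ may need large samples.

Regularity excludes atoms and conditional supports with gaps. The population scores also tie when the reverse model holds only band by band. Theorem 5 requires smoothness, and it concerns laws of the whole group, so it does not cover words that vanish only on single transfers. Hidden confounding is not treated.

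## 7 Conclusion

A Dirichlet energy of ranks can recover the causal direction throughout the identifiable part of $\mathcal M_{\rm ls}$, without fitting and in near-linear time. The similarity graph measures prediction error, which can favour either direction. The loop graph measures the failure of an identity that the causal direction satisfies exactly.

## References

[1] P. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Schölkopf. Nonlinear causal discovery with additive noise models. *NIPS* 21, 2009.

[2] J. Peters, J. Mooij, D. Janzing, B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR* 15, 2014.

[3] K. Zhang, A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.

[4] A. Immer et al. On the identifiability and estimation of causal location-scale noise models. *ICML*, 2023.

[5] E. Strobl, T. Lasko. Identifying patient-specific root causes with the heteroscedastic noise model. *J. Comput. Sci.* 72, 2023.

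[6] G. Keropyan, D. Strieder, M. Drton. Rank-based causal discovery for post-nonlinear models. *AISTATS*, 2023.

[7] J. Xi, H. Dance, P. Orbanz, B. Bloem-Reddy. Distinguishing cause from effect with causal velocity models. *ICML*, 2025.

[8] Y. Chen, X. Sun, D. Du. Causal discovery via quantile partial effect. arXiv:2509.12981.

[9] A. Lewbel, X. Lu, L. Su. Specification testing for transformation models with an application to generalized accelerated failure-time models. *J. Econometrics* 184, 2015.

[10] N. Neumeyer, H. Noh, I. Van Keilegom. Heteroscedastic semiparametric transformation models: estimation and testing for validity. arXiv:1411.0393.

[11] N. Kloodt. Estimation of the transformation function in fully nonparametric transformation models with heteroscedasticity. arXiv:2004.01923.

[12] P. Daniušis. Graph Dirichlet energy for fitting-free bivariate causal inference. arXiv:2610.21892.

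[13] W. Blaschke, G. Bol. *Geometrie der Gewebe*. Springer, 1938.

[14] R. D. Luce, J. Tukey. Simultaneous conjoint measurement. *J. Math. Psych.* 1, 1964.

[15] M. V. Levine. Transformations that render curves parallel. *J. Math. Psych.* 7, 1970.

[16] M. V. Levine. Transforming curves into curves with the same shape. *J. Math. Psych.* 9, 1972.

[17] H. Dance, B. Bloem-Reddy. Causal inference with cocycles. Preprint, 2024.

[18] M. Abért. Group laws and free subgroups in topological groups. *Bull. London Math. Soc.* 37, 2005.

[19] P. Olver. *Equivalence, Invariants, and Symmetry*, Chapter 2. Cambridge University Press, 1995.

[20] W. Magnus. On a theorem of Marshall Hall. *Ann. of Math.* 40, 1939.

# Supplementary Materials

## A Population limit

*Proof of Proposition 1.* Probability integral transforms change neither the ranks nor $Q^\omega$, so assume that all marginals are uniform. By (R2), $x\mapsto F_x$ is continuous in the supremum norm.

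Let $\omega$ have $r$ distinct letters. Given distribution functions $\mathbf G=(G_0,\dots,G_{2r})$ on $[0,1]$, run the loop from $w$ with these in place of the $\widehat F_B$. Let $\Psi(w,\mathbf G)\in[0,1]$ denote either $\chi$ or $\chi\{G_0^{-1}(w_0)-G_0^{-1}(w_L)\}^2$.

**Step 1: continuity.** Suppose $G\to F_x$ uniformly and $w'\to w\in(0,1)$. Then $G^{-1}(w')\to q_x(w)$. A perturbed trajectory thus converges, step by step, until the limiting trajectory first reaches $0$ or $1$. If that happens, the perturbed weight tends to zero. Hence $\Psi$ is continuous at each point $(w,F_{x_0},\dots,F_{x_{2r}})$ with $0<w<1$.

When $w=\frac12$ and all $x_j$ coincide, $\chi=\frac14$. So $\mathbb E\chi>0$, and it suffices to prove concentration of the numerator and denominator separately.

Fix a small $\varepsilon>0$ and a compact $K\subset\mathcal X$ with $P(X\notin K)<\varepsilon$. By compactness there is $\delta>0$ such that

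$$|\Psi(w',\mathbf G)-\Psi(w,F_{x_0},\dots,F_{x_{2r}})|\le\varepsilon \tag{3}$$

whenever $x_j\in K$, $w\in[\varepsilon,1-\varepsilon]$, $|w'-w|\le\delta$ and $\|G_j-F_{x_j}\|_\infty\le4\delta$. Choose $\rho=2^{-t}<\varepsilon$, with $t$ an integer, such that $\|F_x-F_{x'}\|_\infty\le\delta$ for $x\in K$ and $|x-x'|_\infty\le3\rho$.

**Step 2: most blocks are accurate.** Call an event *negligible* if its probability is at most $Ce^{-cn}$, and take $n$ large. Outside a negligible event, all normalized ranks are within $\rho$ of the corresponding values, and at most $2\varepsilon n$ of the $X_i$ lie outside $K$. This follows from the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities.

Each dyadic cube is an interval of the Z-order. So at most $\rho^{-d}$ blocks have rank vectors in more than one cube of side $\rho$. Consequently, all but $4\varepsilon m$ blocks meet $K$ and have diameter at most $3\rho$. In such a block, each $F_{X_i}$ is within $2\delta$ of the block average $\bar F_B$.

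Condition on all the $X_i$. Apply Hoeffding's inequality at points where $\bar F_B$ equals $\delta,2\delta,\dots$, and use monotonicity between them. This gives

$$P\big(\|\widehat F_B-\bar F_B\|_\infty>2\delta\mid X_1,\dots,X_n\big)\le\beta_k:=(2/\delta)e^{-2k\delta^2}.$$

Blocks are conditionally independent. More than $\varepsilon m$ of them fail this bound with probability at most $2^m\beta_k^{\varepsilon m}$, which is negligible because $mk\sim n$ and $m=o(n)$. Outside a negligible event, all but $5\varepsilon m$ blocks therefore satisfy $\|\widehat F_B-F_{X_i}\|_\infty\le4\delta$ for every $i\in B$.

**Step 3: averaging.** A uniform block is the block of a uniform retained observation, and $w_0$ has the law of $\lceil kW_0\rceil/k$. By (3) and Step 2, the mean contribution of one draw, given the sample, is within $O(\varepsilon)$ of

$$n^{-(2r+1)}\sum_{i_0,\dots,i_{2r}}\int_0^1\Psi\big(w,F_{X_{i_0}},\dots,F_{X_{i_{2r}}}\big)\,dw .$$

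The implied constant depends only on $\omega$, and it absorbs the replacement of $v_i$ by $Y_i$. This $V$-statistic has bias $O(1/n)$ and bounded differences $O(1/n)$. By McDiarmid's inequality, it is within $\varepsilon$ of its population value outside a negligible event. Given the sample, the $n$ draws are independent and bounded, so Hoeffding's inequality completes the proof. ∎

## B Zero energy

We use three elementary facts.

- **(F1)** Let $\theta$ be continuous. If $\theta(t+c)-\theta(t)$ is independent of $t$ on a fixed neighbourhood of $t_0$ for all small $c$, then $\theta$ is affine near $t_0$. Indeed, it satisfies Jensen's equation there.
- **(F2)** If charts with locally affine transitions cover an open interval, there is a chart on the whole interval that is affine in each. If the transitions are translations, it can be chosen to differ from each by a constant. It is obtained by continuing one chart in both directions.

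A *family* consists of strictly increasing maps $\gamma_p$ of a real variable, jointly continuous in the variable and a Euclidean parameter $p$, with $\gamma_{p_0}={\rm id}$. It *moves* $z$ if $\gamma_p(z)\ne z$ for parameters arbitrarily close to $p_0$.

- **(F3)** Let $P\ni p_0$ be connected, with $\gamma_p^{\pm1}(z)$ defined for $p\in P$. If some $\gamma_p(z)\ne z$, then $\{\gamma_p^{\pm1}(z):p\in P\}$ is a neighbourhood of $z$. It is connected and has points on both sides of $z$.

**Lemma 1 (Local translations).** *Suppose a family moves $z$, and its members commute on a fixed neighbourhood of $z$ for parameters near $p_0$. Then there is a chart $\psi$ around $z$ such that, on each compact subset of its domain,*

$$\psi\circ\gamma_p=\psi+c(p)\qquad\text{for }p\text{ near }p_0 .$$

*As $p$ ranges over any neighbourhood of $p_0$, the numbers $\pm c(p)$ fill a neighbourhood of $0$.*

*Proof.* Choose a compact interval $K$ around $z$ and a connected parameter neighbourhood $P$ so small that the maps in $\mathcal A=\{\gamma_p^{\pm1}:p\in P\}$ commute on $K$ and send $z$ into $K$. By (F3), $\mathcal Az$ contains an interval $[z_0,z_1]$ with $z$ in its interior.

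Choose $\delta_j\in\mathcal A$ tending uniformly to the identity on $K$, with $\delta_j(z)>z$. For $\alpha\in\mathcal A$ we have $\delta_j(\alpha z)=\alpha\delta_j(z)>\alpha z$. Thus $\delta_j(t)>t$ on $[z_0,z_1]$.

For $t\le t'$ in this interval, let $\nu_j(t,t')$ be the number of times $\delta_j$ can be applied to $t$ without exceeding $t'$. It is finite, and $\nu_j(z_0,z_1)\to\infty$. Monotonicity and commutation give

$$0\le\nu_j(t,t'')-\nu_j(t,t')-\nu_j(t',t'')\le1,\qquad \nu_j(\alpha t,\alpha t')=\nu_j(t,t'),$$

for $t\le t'\le t''$, whenever all arguments lie in $[z_0,z_1]$. By Helly's theorem, a subsequence of $\nu_j(z_0,\cdot)/\nu_j(z_0,z_1)$ converges pointwise to a nondecreasing $\psi$. It satisfies $\psi(z_0)=0$, $\psi(z_1)=1$ and

$$\psi(\alpha t')-\psi(\alpha t)=\psi(t')-\psi(t). \tag{4}$$

By (F3) and (4), a one-sided jump of $\psi$ would recur at every point of an interval, which is impossible. So $\psi$ is continuous. If it were constant near an interior point $\alpha z$, then (4) would make it constant near $z$, and hence near every interior point. So $\psi$ is strictly increasing. The remaining claims follow from (4) and (F3). ∎

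Lemma 1 has the following consequence.

- **(F4)** Let $\theta$ map a subinterval of the domain of $\psi$ into that domain. Suppose that near each point it commutes with $\gamma_p$ for all $p$ near $p_0$. Then, in the chart, $\theta(t+c)=\theta(t)+c$ for small $c$, so $\theta$ is a translation.

*Proof of Theorem 1.* The set of configurations at which the loop is defined and fails to close is open. On it $\chi>0$, and $H\circ q_x$ is strictly increasing. By (R1), statements 1 and 2 are therefore equivalent.

Transfers fix all pivots and are increasing, so they preserve each band. Under (2), $T_{xx'}$ acts in the chart $\psi$ as

$$t\mapsto\frac{f(x')-f(x)+g(x')t}{g(x)}.$$

This is affine, and it is a translation if $g\equiv1$. Thus statement 3 implies statement 2.

Assume now that the loop closes, and fix a band $S$. Every $w\in S$ is moved by some family $(T_{xp})_p$ based at $p_0=x$. To see this, take for $x$ a boundary point in $\mathcal X$ of a level set of the nonconstant function $x\mapsto q_x(w)$. Such a point exists because $\mathcal X$ is connected.

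Consider the condition

**(A)** For all $x,x'\in\mathcal X$ and $w\in S$, the maps $T_{xp}$ and $T_{x'p'}$ commute on a fixed neighbourhood of $w$ for all $(p,p')$ near $(x,x')$.

It holds if $\omega_{\rm add}$ closes.

**Step 1: under (A), transfers are translations.** Lemma 1 supplies a chart around each point of $S$. By (A) and (F4), near any point of any such chart, every family $(T_{x'p'})$ acts by translations for $p'$ near $x'$. Where two charts overlap, the family defining the first thus acts by translations in the second. By (F1) the transition is locally affine, and (F2) gives a chart $\psi$ on $S$.

Fix $y\in J_S$. On $\{x:y\in I_x\}$, call $x$ and $x'$ equivalent if $\psi\circ F_x-\psi\circ F_{x'}$ is constant near $y$. Since $F_x=T_{xx'}\circ F_{x'}$ near $y$, the equivalence classes are open. By (R3) there is only one. So every transfer is a translation in the chart $\psi$.

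**Step 2: if (A) fails, one family of commutators moves every point.** In this case the closing word is $\omega_{\rm ls}$. There are $x,x'$ and $w_*\in S$ such that the family

$$\kappa_p=[T_{xp_1},T_{x'p_2}],\qquad p=(p_1,p_2),\quad p_0=(x,x'),$$

has $\kappa_p(z)\ne z$ for $(p,z)$ arbitrarily close to $(p_0,w_*)$. For every transfer $e$, including $T_{xx}={\rm id}$, closure gives

$$\kappa_{p'}\circ(e\kappa_pe^{-1})=(e\kappa_pe^{-1})\circ\kappa_{p'} \tag{5}$$

wherever both sides are defined.

Let $K\subset S$ be a compact interval with $w_*$ in its interior. Choose $\tau>0$ such that its closed $10\tau$-neighbourhood $K'$ lies in $S$. Let $P$ be any connected neighbourhood of $p_0$ so small that all $\kappa_p^{\pm1}$, $p\in P$, are defined and within $\tau$ of the identity on $K'$. The set

$$M=\{z\in\operatorname{int}K:\kappa_p(z)\ne z\text{ for some }p\in P\}$$

is open and nonempty. We claim that $M=\operatorname{int}K$.

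Otherwise a component $J$ of $M$ has an endpoint $z_*\in\operatorname{int}K$, fixed by all $\kappa_p$ with $p\in P$. Some family of transfers moves $z_*$. By (F3), there is a transfer $e$ with $e(z_*)\in J$ and with $e^{\pm1}$ within $\tau$ of the identity on $K'$.

For $p\in P$, the map $\theta=e\kappa_pe^{-1}$ fixes $e(z_*)$. If it fixes $z\in J$, then by (5) it fixes all $\kappa_{p'}^{\pm1}(z)$, $p'\in P$. The choice of $\tau$ ensures that these compositions are defined, and by (F3) these points fill a neighbourhood of $z$. The fixed set of $\theta$ is therefore nonempty, open and closed in $J$, so it equals $J$.

Hence every $\kappa_p$, $p\in P$, is the identity on $e^{-1}(J)$. This is a neighbourhood of $z_*$, contradicting $z_*\in\overline M$. The claim follows. As $K$ may be arbitrarily large and $P$ arbitrarily small, $(\kappa_p)$ moves every point of $S$.

**Step 3: if (A) fails, transfers are affine.** By (5) with $e={\rm id}$, Lemma 1 applies to $(\kappa_p)$ at every point. As in Step 1, (F1) and (F2) join the local charts into a chart $\psi$ on $S$. We work in this chart, where $\kappa_p$ is a translation by $c(p)$ on any given compact interval for $p$ near $p_0$.

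Let $e$ be any transfer defined at $z\in S$. For $p,p'$ near $p_0$, identity (5) holds on a fixed neighbourhood of $e(z)$. By (F4), $e\kappa_pe^{-1}$ is a translation there. Thus $e(t+c(p))-e(t)$ is independent of $t$ near $z$. By (F1), $e$ is affine near $z$.

**Step 4: the model.** The charts $\psi\circ F_x$ on $q_x(S)$ cover the interval $J_S$, and their transitions are the transfers. By (F2), there is a chart $\varphi$ on $J_S$ with $\varphi=f(x)+g(x)\,\psi\circ F_x$ on each $q_x(S)$, and $g\equiv1$ under (A). This is (2). ∎

## C Causal direction and order

*Proof of Theorem 2.* In (i), Theorem 1 gives $Q^\omega(X\to Y)=0<Q^\omega(Y\to X)$. Apply Proposition 1 with $\varepsilon$ equal to one third of the gap.

For (ii) we follow the graph argument of [2]. All pairs below are regular by Scheffé's lemma. Let $A$ be closed under taking parents. If $j$ is a sink of $A$, its conditional law given $X^{A\setminus j}$ depends only on its parents, so its population score is zero.

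Otherwise let $i$ be the last child of $j$ in a topological order of $A$, and put $Z=(A\cap{\rm nd}(i))\setminus\{j\}$. The factors of the density of $X^A$ that involve $x^j$ are those of $j$ and its children. None involves a proper descendant of $i$. Hence the law of $X^j$ given $X^{A\setminus j}$ equals its law given $(X^i,X^Z)$.

If the population score of $j$ were zero, all its loops would close, including those with $x^Z$ held fixed. By Theorem 1, $X^i\to X^j$ would belong to $\mathcal M_\omega$ for every $z$, contrary to assumption.

So the sinks are exactly the nodes of score zero. Removing a sink leaves a set closed under taking parents. Proposition 1 and a union bound over the finitely many pairs $(A,j)$ finish the proof. ∎

## D The reverse direction

In this appendix, $\widetilde F_y$ and $\widetilde T_{yy'}$ refer to the law of the cause given the effect.

*Proof of Theorem 3.* **Step 1: regularity.** Put $\ell_\pm=f\pm\eta g$. The joint density $p(x,y)$ is continuous and positive on its compact support $\{|x|\le1,\ \ell_-(x)\le y\le\ell_+(x)\}$. For $\ell_-(-1)<y<\ell_+(1)$, the horizontal section is a nondegenerate interval with endpoints continuous in $y$. The same holds for vertical sections. This gives (R1)–(R3) in both directions.

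**Step 2: limits at the corners.** As $y\downarrow\ell_-(-1)$, the section is $[-1,-1+\lambda(y)]$, where $\lambda(y)$ decreases continuously to $0$. The ratio of the largest to the smallest density on it tends to $1$.

Fix $\rho\in(0,1)$ and choose $y'$ with $\lambda(y')=\rho\lambda(y)$. Then $\widetilde T_{yy'}$ is defined on all of $(0,1)$ and converges to $D_\rho(w)=\rho w$. The opposite corner gives $D_\rho^*(w)=1-\rho+\rho w$ in the same way. In particular there are no pivots. Moreover,

$$D^*_\rho D_\rho=D_\rho D^*_\rho+(1-\rho)^2. \tag{6}$$

If all reverse transfers were translations in a chart, these limits would be translations too and would commute. By (6), this proves (i).

**Step 3: factorization.** Suppose the reverse transfers are affine in a chart $\psi$. Then so are $D_\rho$ and $D^*_\rho$, and their two products have the same slope in that chart. By (6),

$$\psi\big(t+(1-\rho)^2\big)-\psi(t)\quad\text{is constant for }\rho(1-\rho)<t<\rho .$$

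Taking $\rho$ near $1$ and using (F1), we find that $\psi$ is affine. Equation (2) now reads $\widetilde F_y(x)=(\varphi(x)-\mu(y))/\sigma(y)$ inside the support, for some $\mu$ and $\sigma>0$. Hence $\varphi$ is $C^1$ and $p(x,y)=\varphi'(x)p_Y(y)/\sigma(y)$.

Conversely, if $p=a(x)b(y)$, then $\widetilde F_y$ is affine in a primitive of $a$. This gives (2) with $\psi(w)=w$.

**Step 4: the noise.** Suppose $p=a(x)b(y)$ and $p_N$ is $C^1$. Differentiating in $y$ gives

$$(\log p_N)'(t)=g(x)\,(\log b)'\big(f(x)+tg(x)\big),\qquad |t|<\eta,\ |x|<1 .$$

The function $f+tg$ is strictly increasing. If the left side vanishes at $t$, then $(\log b)'$ vanishes near $f(0)+tg(0)$, so the left side vanishes near $t$. Its zero set is thus open and closed. Hence $p_N$ is constant or strictly monotone. ∎

**Lemma 2 (Affine subgroups).** *A path-connected group of increasing affine maps is abelian or contains all increasing affine maps.*

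*Proof.* A nontrivial commutator is a translation, joined to the identity by a path of commutators. So a nonabelian such group contains all translations. Its slopes form a nontrivial connected subgroup of $(0,\infty)$, which is all of $(0,\infty)$. ∎

*Proof of Theorem 4.* For an arbitrary cause density $p$, replace $X$ by its probability integral transform $U$. Given $Y=y$, it has the positive density $\pi(y\mid x(u))/p_Y(y)$, where $x(u)$ is the quantile function of $X$. By dominated convergence, $(Y,U)$ is regular. Let $\mathcal Z$ be the set of $p$ for which its loop $\omega_{\rm ls}$ closes. Since positive densities are dense, it suffices by Theorem 1 to show that $\mathcal Z$ is closed and has empty interior among all densities.

**Step 1: closedness.** The transfers extend to homeomorphisms of $[0,1]$ and satisfy

$$\widetilde T_{yy'}\big(P(X\le x\mid Y=y')\big)=P(X\le x\mid Y=y).$$

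As $\pi$ is bounded, convergence of $p$ in $L^1$ gives convergence of these probabilities uniformly in $x$. The transfers then converge uniformly, and closure passes to the limit.

**Step 2: creating one break.** Since $\pi$ depends on $x$, there are arbitrarily close points $x_0<x_1$ with $\pi(\cdot\mid x_0)\ne\pi(\cdot\mid x_1)$. Any density can be approximated by one that vanishes on such an interval $(x_0,x_1)$ and is continuous and positive on its complement.

We may also arrange that $P(X\le x_0\mid Y=y)$ is not constant in $y$. Constancy means that the laws of $Y$ given $X\le x_0$ and given $X\ge x_1$ agree. Suppose this persisted after adding any small continuous bump on either side and renormalizing. Letting the bumps concentrate at $x_0$ and at $x_1$ would make both $\pi(\cdot\mid x_0)$ and $\pi(\cdot\mid x_1)$ equal to that common law, a contradiction.

On the $u$ scale, $\widetilde F_y$ has a positive continuous derivative except at $u_0=P(X\le x_0)$. There the logarithm of its derivative jumps by $\log\{\pi(y\mid x_1)/\pi(y\mid x_0)\}$. This jump and $\widetilde F_y(u_0)$ are both nonconstant in $y$, so some pair $y,y'$ distinguishes both. The transfer $T=\widetilde T_{yy'}$ then has exactly one break in its derivative, at $w_*=\widetilde F_{y'}(u_0)$, and $T(w_*)\ne w_*$.

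**Step 3: one break is impossible.** Suppose $p\in\mathcal Z$. On the band containing $w_*$, the transfers generate a path-connected group, which is affine in a chart by Theorem 1. Its elements that commute with $T$ send $w_*$ to uncountably many points. If the group is abelian, this follows from (F3). Otherwise use Lemma 2 and the one-parameter subgroup through $T$.

For a group element $\gamma$, let $j_\gamma(w)$ be the jump of $\log\gamma'$ at $w$. It vanishes at all but finitely many points. If $\gamma T=T\gamma$ on the band, the chain rule gives

$$j_\gamma(Tw)+j_T(w)=j_T(\gamma w)+j_\gamma(w).$$

Sum over the orbit $O=\{T^iw_*:i\in\mathbb Z\}$. The terms in $j_\gamma$ cancel, leaving $\sum_{w\in O}j_T(\gamma w)=j_T(w_*)\ne0$. Thus $w_*\in\gamma O$, so $\gamma w_*\in O$. Since $O$ is countable, this is a contradiction. ∎

## E Group laws

We use two classical results.

- **Lie's classification [19].** A finite-dimensional Lie algebra of smooth vector fields on an interval, with no common zero, consists in a suitable local coordinate of all polynomial fields of degree at most $0$, $1$ or $2$.
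- **Magnus's theorem [20].** The homomorphism sending the generators of $\mathbb F$ to $\begin{pmatrix}s_i&t_i\\0&1\end{pmatrix}$, with independent commuting indeterminates, has kernel $\mathbb F''$. Consequently the laws of the group of increasing affine maps are exactly $\mathbb F''$.

*Proof of Theorem 5.* We first show that a nontrivial law forces membership in $\mathcal M_{\rm ls}$. Fix a band $S$. The orbits of $G$ in $S$ are open, so $G$ is transitive there.

Let $\mathfrak g$ consist of the fields $\partial_t\gamma_t|_{t=0}$ on $S$, where $\gamma_t\in G$ is jointly smooth and $\gamma_0={\rm id}$. Products and reparametrizations of paths make $\mathfrak g$ a vector space, and conjugation makes it $G$-invariant. It has no common zero, because $q_x(w)$ is nonconstant in $x$ for $w\in S$.

**Step 1: infinite dimension excludes laws.** Suppose the restriction of $\mathfrak g$ to every open subinterval is infinite-dimensional. Call a tuple of points *free* if evaluation of $\mathfrak g$ at the tuple is surjective. Its points are then distinct, and by the inverse function theorem $G$ maps it to every nearby tuple.

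Let $b_L\cdots b_1$ be a nonempty reduced word. We show by induction on $l$ that some substitution makes the trajectory $(z_0,\dots,z_l)$ free, where $z_i=b_i(z_{i-1})$. The case $l=0$ is clear.

Assume that $(z_0,\dots,z_{l-1})$ is free. Replace the value $u$ of $b_l$ by $u\gamma$, where $\gamma$ fixes $z_0,\dots,z_{l-2}$ and sends $z_{l-1}$ to an arbitrary nearby point. Earlier occurrences of $b_l$ start at a point fixed by $\gamma$. Earlier occurrences of $b_l^{-1}$ end at such a point, since $b_{l-1}\ne b_l^{-1}$. So the earlier trajectory is unchanged, while $z_l$ sweeps an open interval.

The fields vanishing at $z_0,\dots,z_{l-1}$ have finite codimension, so one of them is nonzero somewhere on that interval. Choosing $z_l$ there completes the induction. In particular $z_L\ne z_0$, and the word is not a law.

**Step 2: finite dimension.** If $G$ has a nontrivial law, $\mathfrak g$ is therefore finite-dimensional on some interval. Differentiating $(\gamma_t)_*\xi$ for $\xi\in\mathfrak g$ shows that this restriction is a Lie algebra. By Lie's classification and transitivity, $\mathfrak g$ has the same one of the three normal forms near every point of $S$.

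In degree $2$, elements of $G$ near the identity locally preserve the quadratic fields, and so are Möbius maps. Products of three paths with independent velocities fill a neighbourhood of the identity in $\mathrm{PSL}_2(\mathbb R)$. The law holds there, and by analyticity on all of $\mathrm{PSL}_2(\mathbb R)$. This is impossible, since that group contains nonabelian free groups.

In degrees $0$ and $1$, the constant fields are intrinsically determined, as the algebra itself or its derived algebra. Coordinate changes and elements of $G$ preserve this line of fields, so they are locally affine. By (F2) and Step 4 of Appendix B, equation (2) holds on $S$. This proves the last case of the theorem.

**Step 3: the other cases.** Under independence, $G$ is trivial. For a dependent pair in $\mathcal M_{\rm add}$, it is nontrivial, abelian and torsion-free, so its laws are $\mathbb F'$.

In $\mathcal M_{\rm ls}\setminus\mathcal M_{\rm add}$, the group is affine on every band. By Theorem 1 it is nonabelian on some band, and by Lemma 2 it is the full affine group there. Its laws are then $\mathbb F''$ by Magnus's theorem. ∎
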